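# A Linearly Convergent Algorithm for Degenerate Smooth Log-Exp-Analytic Programs, with a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

We study nonlinear programs whose data are definable in $\mathbb R_{\mathrm{an},\exp}$, whose first derivatives have polynomially growing Lipschitz constants, and whose objective is bounded below. A Newton-type algorithm is given that judges its steps by the KKT residual. From every feasible starting point, this residual converges to zero R-linearly, with a problem-dependent ratio and eventually with one linear system per iteration. No constraint qualification, second-order condition, Łojasiewicz exponent or bound on the iterates is assumed, and a solution need not exist. The rate cannot be improved on this class. For every fixed derivative order and every ratio below one, there is a distribution of problems in two variables, with unattained infimum, on which every deterministic or randomized algorithm is almost surely no faster than linear with that ratio.

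## 1. Introduction

The filter of Fletcher and Leyffer [1] accepts a trial point that improves either the objective or the constraint violation. Ulbrich [2] and Wächter and Biegler [3] obtained fast local convergence of filter methods at regular solutions. Liu et al. [4] replaced the violation by the whole Karush-Kuhn-Tucker (KKT) residual $\|c\|+\|\nabla_xL\|$, so that one of their acceptance conditions asks this residual to fall by a fixed factor. Their analysis assumes bounded iterates and multipliers and, locally, a full-rank Jacobian and second-order sufficiency. When no step is acceptable, an unspecified restoration phase has to reduce the residual. This raises a basic question: how fast can the KKT residual be reduced, per evaluation of the data, when those assumptions are dropped?

Several partial answers are known. Stabilized and regularized Newton methods remain superlinear under error bounds; see Izmailov and Solodov [5] and Lee and Wright [6]. Kurdyka's inequality [7] holds for all definable functions, and Bolte and Pauwels [8] used it to prove convergence of bounded SQP sequences. The rates obtained in this way are linear only for Łojasiewicz exponents up to $1/2$. Giusti and Yakoubsohn [9] obtained quadratic convergence to isolated singular zeros of analytic systems, using higher derivatives. Morgan et al. [10] computed singular solutions from the fractional power series of a homotopy path. Such series have recently given superlinear methods for corank-one polynomial systems [11] and for semidefinite optimization [12, 13]. With exponentials and logarithms, these series need not exist. The regularization path of $e^{-1/x^2}$ approaches the minimizer at a logarithmic speed, and that of the logistic loss $\log(1+e^{-x})$ goes to infinity.

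Here we answer the question for log-exp-analytic programs with an objective bounded below and with polynomially growing Lipschitz constants of the first derivatives (Assumptions A1–A3). The class contains all polynomial and polynomial semidefinite programs whose objective is bounded below on $\mathbb R^n$. It also contains the least-squares and cross-entropy losses of finite neural networks with sigmoid, tanh or softplus units.

- **Linear convergence is attainable** (Theorem 3.6). One algorithm, using function values and first derivatives only, drives the gradient of the Lagrangian to zero R-linearly from every starting point. The constraint violation does the same if the start is feasible, or if the iterates are bounded and have no infeasible stationary accumulation point.
- **Nothing faster is attainable on the whole class** (Theorem 4.3). No algorithm using derivatives of a fixed order is superlinear on all these problems, and none has a linear ratio independent of the problem.

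Both results are asymptotic and assume exact arithmetic. The hard problems of Theorem 4.3 have no minimizer, so that theorem does not exclude faster rates on subclasses with compact level sets.

Several ingredients are borrowed. Extrapolation along a penalty path goes back to Fiacco and McCormick [14], and Gould et al. [15] showed that one linear system per parameter value suffices at regular solutions. A generic center is the device of Chow et al. [16], and our volume estimates are of the kind developed in [17]. Complex continuation of log-exp-analytic germs was studied by Wilkie [18] and by Kaiser and Speissegger [19]. Lemmas 3.1 and 3.2 belong to that theory, and we prove them in the form needed here. The lower bound combines a hidden channel, as in Vavasis [20], with Gaussian conditioning [21] and with estimates for exponential polynomials in the manner of Tijdeman [22].

Section 2 describes the algorithm. Section 3 proves its linear convergence, and Section 4 proves the lower bound.

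## 2. Residual-Controlled Extrapolation Approach

### *2.1. Mechanism of the Algorithm*

Consider

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c(x)\in K, \tag{2.1}$$

where $f$ and $c$ are continuously differentiable and $K\subset\mathbb R^m$ is nonempty, closed and convex. Equality constraints correspond to $K=\{0\}$, and unconstrained problems to $K=\mathbb R^m$. Norms are Euclidean. With $\Pi_K$ the projection onto $K$, put

$$r(x)=c(x)-\Pi_K(c(x)),\qquad h(x)=\|r(x)\|,\qquad L(x,\lambda)=f(x)+\lambda^Tc(x). \tag{2.2}$$

All our multipliers have the form $\lambda=r(x)/t$ with $t>0$, so they lie in the normal cone of $K$ at $\Pi_K(c(x))$. The KKT residual is therefore $\|\nabla_xL(x,\lambda)\|+h(x)$. For $K=\{0\}$ it is the measure of [4].

For a *center* $b\in\mathbb R^n$, define

$$\begin{aligned}P_t(x)&=f(x)+\frac{h(x)^2}{2t}+\frac{t^2}{2}\|x-b\|^2,\\ G_t(x)&=\nabla P_t(x)=\nabla_xL\big(x,r(x)/t\big)+t^2(x-b).\end{aligned} \tag{2.3}$$

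The algorithm follows zeros of $G_t$ in the variable $u=\log(1/t)$. It keeps a table of approximations $X(v)$ at earlier values $v$ of this variable. From the current value $u$ and a step size $\eta$, it sets $u^+=u+\eta$ and $t=e^{-u^+}$, and predicts

$$y=\sum_{j=1}^{N}(-1)^{j-1}\binom Nj X(u^+-j\eta),\qquad N=\lceil u\rceil. \tag{2.4}$$

Thus the order of extrapolation grows with the number of digits sought. One full Newton step follows:

$$x^+=y-W^{-1}G_t(y). \tag{2.5}$$

The $j$th column of $W$ is $(G_t(y+\tau e_j)-G_t(y))/\tau$. Here $e_j$ is the $j$th unit vector, $\tau=t^\ell$, and $\ell$ is an integer called the *level*.

### *2.2. The Acceptance Criterion*

Let $x_0$ be the starting point and put

$$V_t(x)=\big\|\nabla_xL\big(x,r(x)/t\big)\big\|+\max\{h(x)-h(x_0),0\}. \tag{2.6}$$

If $x_0$ is feasible, this is exactly the KKT residual.

*Definition 2.1.* The step (2.5) is *acceptable* if $W$ is nonsingular and $V_t(x^+)\le t^{1/3}$.

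For constant $\eta$ the bound $t^{1/3}$ falls by a fixed factor at each iteration, as in the residual condition of [4]. After a rejection, this factor is moved closer to one. Theorem 4.3 shows that it cannot be fixed in advance.

### *2.3. Statement of the Algorithm*

*Algorithm 2.2.*

*Step 1.* Take $x_0$ and a sequence of centers $b_1,b_2,\ldots$. Set $\ell=2$ and $k=0$.

*Step 2 (restoration).* Let $b$ be the next center in the sequence, and set $u=\ell$, $t=e^{-\ell}$. Start from whichever of $x_0$ and $x_k$ has the smaller value of $P_t$. Apply steepest descent with an Armijo line search to $P_t$ until a point $\hat x$ with $\|G_t(\hat x)\|\le t^\ell$ is reached.

*Step 3.* Clear the table. Set $\eta=2^{-\ell^2}/\ell$ and store $X(u-j\eta)=\hat x$ for $0\le j<\ell$.

*Step 4.* If $\eta<1/\ell$ and $X(u-2j\eta)$ is stored for all $0\le j<\lceil u\rceil$, double $\eta$.

*Step 5.* Set $u^+=u+\eta$ and $t=e^{-u^+}$, and compute (2.4) and (2.5).

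*Step 6.* If the step is acceptable, increase $k$ by one and set $x_k=X(u^+)=x^+$, $t_k=t$, $\lambda_k=r(x_k)/t_k$ and $u=u^+$. Go to Step 4.

*Step 7.* Otherwise set $\ell=\lceil u^+\rceil$ and go to Step 2.

*Remark 2.3.* If $f$ is bounded below, then $P_t$ is coercive, so Step 2 terminates, with $P_t(\hat x)\le P_t(x_0)$. The values required in (2.4) are always stored, because an accepted step adds one node and raises $\lceil u\rceil$ by at most one. Step 7 strictly increases $\ell$.

*Remark 2.4.* If no further step is rejected, $\eta$ reaches $1/\ell$ after finitely many iterations. Indeed, $\eta<1/\ell$ implies $\eta\le1/4$. Then $i$ steps of size $\eta$ produce $i$ equally spaced nodes, while $2\lceil u\rceil$ grows by at most $i/2+2$. So the condition of Step 4 is eventually met.

*Remark 2.5.* Steps 4–6 use one linear system and $n+2$ evaluations of $(c,\nabla f,\nabla c)$. The predictor needs no evaluations, but it combines $\lceil u\rceil$ stored vectors.

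## 3. Convergence Analysis

A *restricted analytic function* is a function analytic near $[-1,1]^d$ and redefined as zero outside this cube. A set or map is *log-exp-analytic*, or simply *definable*, if it is first-order definable from the ordered real field, real constants, restricted analytic functions and $\exp$. This is the structure $\mathbb R_{\mathrm{an},\exp}$.

*Assumption A1.* The functions $f,c$ and the set $K$ are definable.

*Assumption A2.* There is $\kappa$ such that, for every $R\ge2$, the maps $\nabla f$ and $\nabla c$ are $R^\kappa$-Lipschitz on $\{\|x\|\le R\}$.

*Assumption A3.* The function $f$ is bounded below on $\mathbb R^n$.

We use three published facts [23, 24].

**(T1)** A definable subset of $\mathbb R$ is a finite union of points and intervals, and their number is bounded in each definable family. A definable function of $u$ is $C^1$ and monotone for large $u$, so it has a limit in $[-\infty,\infty]$.

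**(T2)** A definable map on $\mathbb R^n$ is $C^2$ outside a closed definable null set. The closure of a definable null set is null. A definable subset of $\mathbb R\times\mathbb R^n$ with finite fibers is, over some half-line $[u_*,\infty)$, a finite union of graphs of continuous definable maps.

**(T3)** Every definable function of $u$ agrees, for large $u$, with an expression formed from $u$ and constants by ring operations, $\exp$, $\log$ and restricted analytic functions [23, Corollary 4.7].

### *3.1. Approximation of Definable Paths*

In this subsection, germs are taken at $u=+\infty$. Let $\mathcal W$ be a real vector space of definable germs whose only bounded element is $0$. Call $e^g$, $g\in\mathcal W$, a *monomial*, and call it *small* if it tends to zero. By (T1), one of any two distinct monomials is a small monomial times the other. Hence the germs

$$\mathfrak m_0\,F(\mathfrak m_1,\ldots,\mathfrak m_d) \tag{3.1}$$

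form a ring $\mathcal H(\mathcal W)$. Here $d$ is arbitrary, $\mathfrak m_0$ is a monomial, $\mathfrak m_1,\ldots,\mathfrak m_d$ are small monomials, and $F$ is a real power series converging near $0$.

**Lemma 3.1.** *Every nonzero element of $\mathcal H(\mathcal W)$ has a representation (3.1) with $F(0)\ne0$. Consequently $\mathcal H(\mathcal W)$ is a field, and its bounded elements have the form $F(\mathfrak m_1,\ldots,\mathfrak m_d)$. It is closed under restricted analytic functions, and logarithms of its positive elements lie in $\mathcal W+\mathcal H(\mathcal W)$.*

*Proof.* Write $F=\sum a_\alpha Y^\alpha$, and group together the multi-indices that give the same monomial $\mathfrak m^\alpha$. Two members of one group are incomparable in the componentwise order, because $\mathfrak m^\gamma\to0$ for $\gamma\in\mathbb N^d\setminus\{0\}$. By Dickson's lemma each group is finite. Move the sum of its coefficients to a member of largest degree. This leaves the germ unchanged and does not increase $\sum|a_\alpha|\varrho^{|\alpha|}$ for $\varrho\le1$. We may thus assume that distinct indices in the support of $F$ give distinct monomials.

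The support has finitely many minimal elements $\beta_1,\ldots,\beta_q$. So $F=\sum_iY^{\beta_i}F_i$ with $F_i$ convergent and $F_i(0)\neq0$. Number them so that $\mathfrak m^{\beta_i-\beta_1}$ is small for $i>1$. The germ equals

$$\mathfrak m_0\mathfrak m^{\beta_1}\Big(F_1(\mathfrak m)+\sum_{i>1}\mathfrak m^{\beta_i-\beta_1}F_i(\mathfrak m)\Big),$$

which is the required form, with a longer list of small monomials. For a bounded germ, the leading monomial is $1$ or small. The remaining claims follow by composing convergent series. □

A *sector* is a set $\{w\in\mathbb C:|w|>R,\ |\arg w|<\vartheta\}$ with $R>0$ and $0<\vartheta<\pi/2$.

**Lemma 3.2.** *Let $\varphi$ be a bounded definable germ and let $A>0$. There is a bounded holomorphic function $\tilde\varphi$ on some sector such that $\varphi(u)-\tilde\varphi(u)=O(e^{-Au})$.*

*Proof.* Let $\log_j$ be the $j$-fold logarithm, with $\log_0u=u$. Let $\mathcal W_0$ be spanned by $\log_ju$, $j\ge1$, and put $\mathcal H_0=\mathcal H(\mathcal W_0)$. This field contains $u$ and $\mathcal W_0$. Given $\mathcal W_i\subset\mathcal H_i$, extend $\mathcal W_i$ to a linear complement $\mathcal W_{i+1}$ of the bounded germs in $\mathcal H_i$, and put $\mathcal H_{i+1}=\mathcal H(\mathcal W_{i+1})$. By Lemma 3.1,

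$$\mathcal W_{i+1}\subset\mathcal H_i\subset\mathcal H_{i+1},\qquad \exp(\mathcal H_i)\subset\mathcal H_{i+1},$$

and $\bigcup_i\mathcal H_i$ is closed under all the operations in (T3). So it contains every definable germ. Each $\mathcal H_i$ is also closed under differentiation. This follows by induction from the chain rule, since $(\log_ju)'\in\mathcal H_0$ and $\mathcal W_{i+1}\subset\mathcal H_i$.

We prove the lemma for $\varphi\in\mathcal H_i$, for all $A$, by induction on $i$. Since $\varphi=F(\mathfrak m_1,\ldots,\mathfrak m_d)$, it suffices to approximate each small monomial $\mathfrak m$, within $O(e^{-Au})$, by a holomorphic $\tilde{\mathfrak m}$ that tends to zero uniformly as $|w|\to\infty$ in a sector.

For $i=0$, the monomial is a finite product $\prod_{j\geq0}(\log_ju)^{a_j}$. Its principal continuation satisfies $|\mathfrak m(w)|/\mathfrak m(|w|)\to1$, so it serves as $\tilde{\mathfrak m}$.

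For $i\ge1$, write $\mathfrak m=e^{-g}$ with $g\in\mathcal H_{i-1}$ and $g\to+\infty$. If $g/u\to\infty$, take $\tilde{\mathfrak m}=0$. Otherwise $g=O(u)$. The germ $\chi=ug'/g\in\mathcal H_{i-1}$ is nonnegative. It is bounded, since $\chi\to\infty$ would make $g$ grow faster than $u^2$. By induction it is within $O(e^{-(A+1)u})$ of a holomorphic $\tilde\chi$ with $|\tilde\chi|\le M$ on a sector. Hence $\tilde\chi(w)/w$ has a primitive $\Lambda$ with

$$\Lambda(u)-\log g(u)=O(e^{-(A+1)u}),\qquad |\Lambda(w)-\Lambda(|w|)|\le M|\arg w|.$$

On a smaller sector, $|e^{\Lambda(w)}/g(|w|)-1|\le1/2$. Thus $\tilde{\mathfrak m}=\exp(-e^{\Lambda})$ satisfies $|\tilde{\mathfrak m}(w)|\le e^{-g(|w|)/2}\to0$. On the real axis $e^{\Lambda}-g=O(ue^{-(A+1)u})$, so $\tilde{\mathfrak m}-\mathfrak m=O(e^{-Au})$. □

### *3.2. Conditioning of the Newton System*

A positive definable function can be smaller than every power of $t$. Definability alone therefore gives no polynomial bound on the conditioning of (2.5). We obtain one by a volume estimate.

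**Lemma 3.3.** *Under Assumptions A1 and A2, there are an integer $a\ge3$ and a closed null set $\Sigma\subset\mathbb R^n$ such that the following hold for each $b\notin\Sigma$ and all sufficiently small $t$.*

*(i) The maps $P_t$ and $G_t$ are $t^{-a}$-Lipschitz on $\{\|x\|\le2t^{-2}\}$.*

*(ii) If $\|x\|\le t^{-2}$ and $\|G_t(x)\|\le t^{4a}$, then $G_t$ has a zero within distance $2t^{-a}\|G_t(x)\|$ of $x$.*

*(iii) Every zero $z$ of $G_t$ with $\|z\|\le t^{-2}$ is isolated. If $\max\{\|y-z\|,\tau\}\le\varepsilon\le t^{3a}$, then $W$ is nonsingular and $\|x^+-z\|\le t^{-3a}\varepsilon^2$.*

*Proof.* Constants $C$ below are independent of $t$. For a set $E$, write $E^\delta=E+[-\delta,\delta]^n$. In any definable family of sets $E\subset[-R,R]^n$, with $R\ge1\ge\delta$,

$$\operatorname{vol}E^\delta\le\operatorname{vol}E+C\delta R^{n-1}. \tag{3.2}$$

To see this, thicken in one coordinate at a time. By (T1), each line in that direction meets the current set in boundedly many points and intervals, and each of them grows by at most $2\delta$.

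The map $\Phi_t(x)=x+t^{-2}\nabla_xL(x,r(x)/t)$ does not depend on $b$, and $G_t=t^2(\Phi_t-b)$. Let $Q_t=[-2t^{-2},2t^{-2}]^n$. By A2 and the nonexpansiveness of $I-\Pi_K$, there is an integer $\mu\ge1$ such that, for small $t$, we have $\operatorname{vol}Q_t\le t^{-\mu}$ and $\Phi_t$ is $t^{-\mu}$-Lipschitz on $Q_t$. Likewise, (i) holds for every large enough $a$.

Let $Z$ be a closed definable null set outside which $\nabla f$ and $\nabla c^Tr$ are $C^2$. Restrict an entry of $\nabla\Phi_t$ to the part of an axis-parallel line lying in $Q_t\setminus Z$. It is bounded by $t^{-\mu}$, and by (T1) it has boundedly many intervals of monotonicity. Fubini's theorem gives $\int_{Q_t\setminus Z}\|\nabla^2\Phi_t\|\le Ct^{-2\mu}$. Put

$$\delta=t^{(n+2)\mu+1},\qquad E_t=\{x\in Q_t:\ x\in Z\ \text{ or }\ \|\nabla^2\Phi_t(x)\|>1/\delta\}.$$

Markov's inequality and (3.2) give $\operatorname{vol}E_t^\delta\le Ct^{-2\mu}\delta$.

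Let $B_t$ consist of the points with $\|x\|\le t^{-2}$ that lie in $E_t^\delta$, or at which the least singular value of $\nabla\Phi_t$ is below $\delta$. Use the Lipschitz bound on the first part and the area formula on the rest. This gives

$$\operatorname{vol}\Phi_t(B_t)\le Ct^{-(n+2)\mu}\delta+t^{-n\mu}\delta=O(t).$$

By (3.2), the set $\Sigma_t=\Phi_t(B_t)+[-t,t]^n$ has volume $O(t)$ in each fixed cube. The set of $b$ that belong to $\Sigma_t$ for all small $t$ is therefore null, by Fatou's lemma. It is definable, so its closure $\Sigma$ is null. If $b\notin\Sigma$, then (T1) shows that $b\notin\Sigma_t$ for all small $t$.

For such $b$ and $t$, let $\|x\|\le t^{-2}$ and $\|G_t(x)\|\le t^3$. Then $\|\Phi_t(x)-b\|\le t$, so $x\notin B_t$. Take $a\ge(n+2)\mu+3$. Then $G_t$ is $C^2$ on the ball of radius $t^a$ about $x$, and

$$\|\nabla G_t(x)^{-1}\|\le t^{-a},\qquad \|\nabla^2G_t\|\le t^{-a}\ \text{ on this ball}. \tag{3.3}$$

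Part (ii) now follows from the Newton-Kantorovich theorem, because $t^{-3a}\|G_t(x)\|\le1/2$ and $2t^{-a}\|G_t(x)\|<t^a$.

For (iii), apply (3.3) at $z$. It shows that $z$ is isolated and that $\|W-\nabla G_t(z)\|\le2\sqrt n\,t^{-a}\varepsilon$. Hence $\|W^{-1}\|\le2t^{-a}$ for small $t$, and

$$\|x^+-z\|=\|W^{-1}(W(y-z)-G_t(y))\|\le2(2\sqrt n+1)t^{-2a}\varepsilon^2\le t^{-3a}\varepsilon^2.\qquad\square$$

### *3.3. Global Linear Convergence*

**Lemma 3.4.** *Let Assumption A3 hold and fix $b$. There is $C$ such that, whenever $0<t\le1$ and $P_t(x)\le P_t(x_0)+2$,*

$$\|x\|\le Ct^{-3/2},\qquad V_t(x)\le\|G_t(x)\|+Ct^{1/2}. \tag{3.4}$$

*Proof.* With $C_1=f(x_0)-\inf f+\frac12\|x_0-b\|^2+2$, the hypothesis gives

$$h(x)^2+t^3\|x-b\|^2\le h(x_0)^2+2C_1t.$$

So $h(x)-h(x_0)\le(2C_1t)^{1/2}$ and $\|x-b\|=O(t^{-3/2})$. Now use (2.3) and (2.6). □

**Lemma 3.5.** *Let Assumptions A1–A3 hold and let $b\notin\Sigma$. There is $\ell_b$ such that, after a restoration with center $b$ and level $\ell\ge\ell_b$, every step is acceptable.*

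*Proof.* Consider the set

$$\{(u,z):\ G_t(z)=0,\ P_t(z)\le P_t(x_0)+1,\ t=e^{-u}\}. \tag{3.5}$$

For large $u$, its fibers lie in $\{\|z\|\le e^{2u}\}$ by Lemma 3.4, and they are finite by Lemma 3.3(iii). By (T2), over a half-line it consists of finitely many definable curves.

Apply Lemma 3.2, with $A=12a+3$, to the coordinates of $e^{-2u}z(u)$ for each such curve $z$, and multiply by $e^{2w}$. We obtain a holomorphic map $\zeta$ and a number $\theta\in(0,1/4)$ such that, for large $u$,

$$\|z(u)-\zeta(u)\|\le e^{-12au},\qquad \|\zeta(w)\|\le e^{6u}\quad\text{for }|w-u|\le2\theta u. \tag{3.6}$$

Cauchy's inequality gives

$$\|\zeta^{(j)}(v)\|\le j!\,(\theta u)^{-j}e^{6u}\quad\text{for }|v-u|\le\theta u,\ j\ge0. \tag{3.7}$$

There are finitely many curves, so $\theta$ and all thresholds can be chosen common to them. Since $u\ge\ell$ throughout, each requirement that $u$ be large is met by increasing $\ell_b$.

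At the restoration, $t=e^{-\ell}$, and $\|\hat x\|\le t^{-2}$ by Lemma 3.4. By Lemma 3.3(ii), $\hat x$ lies within $2t^{\ell-a}$ of a zero of $G_t$. By Lemma 3.3(i), this zero belongs to (3.5). It is thus $z(\ell)$ for one of the curves, which we now fix. We show by induction that every stored value satisfies

$$\|X(v)-\zeta(v)\|\le2e^{-12av}. \tag{3.8}$$

The initial nodes lie in $[\ell-2^{-\ell^2},\ell]$. For large $\ell$, (3.6) and (3.7) give

$$\|\hat x-\zeta(v)\|\le2e^{-\ell(\ell-a)}+e^{-12a\ell}+2^{-\ell^2}e^{6\ell}\le2e^{-12av}.$$

Now consider a step from $u$ to $u^+$. We have $\eta\le1/\ell$ and $u\le N<u+1$. So the nodes $u^+-j\eta$, $0\le j\le N$, are within $u/\ell\le\theta u$ of $u$, and in particular they exceed $3u/4$. An $N$th difference is bounded by $\eta^N$ times the maximum of the $N$th derivative. By (3.7),

$$\Big\|\sum_{j=0}^N(-1)^j\binom Nj\zeta(u^+-j\eta)\Big\|\le\Big(\frac{N\eta}{\theta u}\Big)^Ne^{6u}\le\Big(\frac{2}{\theta\ell}\Big)^{u}e^{6u}\le e^{-12au}, \tag{3.9}$$

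provided that $\ell\ge2e^{12a+6}/\theta$. The absolute values of the weights in (2.4) sum to less than $2^N$. Combining (3.6), (3.8) and (3.9), and writing $t=e^{-u^+}$, we get for large $u$

$$\|y-z(u^+)\|\le2^{N+1}e^{-9au}+2e^{-12au}\le t^{8a}.$$

Also $\tau\le t^{8a}$ if $\ell\ge8a$. By Lemma 3.3(iii), $W$ is nonsingular and $\|x^+-z(u^+)\|\le t^{13a}$. With (3.6), this proves (3.8) at $u^+$.

Finally, Lemma 3.3(i) gives $\|G_t(x^+)\|\le t^{12a}$ and $P_t(x^+)\le P_t(x_0)+2$. By Lemma 3.4, $V_t(x^+)\le t^{12a}+Ct^{1/2}\le t^{1/3}$. The step is acceptable. □

We can now prove the first main result.

**Theorem 3.6.** *Let Assumptions A1–A3 hold and let $x_0$ be arbitrary. Suppose that the sequence of centers either contains every rational vector infinitely often, or is constant with value outside the null set $\Sigma$. Then Algorithm 2.2 enters restoration only finitely often and accepts every full step thereafter. There are $C>0$ and $\rho\in(0,1)$, depending on the problem, the start and the centers, such that*

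$$\|\nabla_xL(x_k,\lambda_k)\|\le C\rho^k\qquad(k\ge1). \tag{3.10}$$

*Moreover, $h(x_k)\le C\rho^k$ in each of the following cases:*

*(a) $x_0$ is feasible;*

*(b) $\{x_k\}$ is bounded and has no accumulation point at which $h>0$ and $\nabla h=0$.*

*In these cases a KKT residual at most $\epsilon$ is reached with $O(\log(1/\epsilon))$ evaluations and linear systems as $\epsilon\to0$.*

*Proof.* The closed null set $\Sigma$ omits some rational vector. So with either choice of centers, some $b\notin\Sigma$ occurs infinitely often. If there were infinitely many restorations, this center would be used at a level $\ell\ge\ell_b$. By Lemma 3.5 that restoration would be the last, a contradiction.

Let $\ell$ be the final level. By Remark 2.4, $\log(1/t_k)=k/\ell+O(1)$. Every accepted point satisfies $V_{t_k}(x_k)\le t_k^{1/3}$. This proves (3.10) and case (a), with $\rho=e^{-1/(3\ell)}$.

In case (b), whenever $h(x_k)>t_k^{1/2}$ we have

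$$\|\nabla h(x_k)\|=\frac{t_k\|\nabla_xL(x_k,\lambda_k)-\nabla f(x_k)\|}{h(x_k)}=O(t_k^{1/2}). \tag{3.11}$$

An infeasible accumulation point would therefore be stationary for $h$, so $h(x_k)\to0$. Kurdyka's inequality [7, Theorem 1] provides a positive increasing definable $C^1$ function $\psi$ such that $\psi'(h)\|\nabla h\|\ge1$ at all points of a given ball where $h$ is positive and small. The limit of $s\psi'(s)$ as $s\downarrow0$ exists by (T1). It is zero because $\psi$ is bounded near $0$. Hence $h\le\|\nabla h\|$ at such points, and (3.11) gives $h(x_k)=O(t_k^{1/2})$.

The count of evaluations follows from Remarks 2.3 and 2.5. □

## 4. Optimality of the Linear Rate

An *algorithm of order $p$* chooses points $z_1,z_2,\ldots$ and receives, at each of them, all derivatives of $f$ of orders $0,\ldots,p$. Each point is a measurable function of the earlier answers and of a random seed independent of $f$. Memory and arithmetic are unrestricted, and every reported iterate is counted as a query. In this section the problem is unconstrained, and points of $\mathbb R^2$ are written $z=(x,y)$.

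### *4.1. The Test Problems*

Let $g_{ij}$, $i,j\ge0$, be independent standard Gaussian variables, and let $q\ge1$ be an integer. For $s\ge1$ and $x\ge e$, define

$$\Gamma(s)=\sum_{i,j\ge0}8^{-i-j-1}g_{ij}\,s^{-j}e^{-is},\qquad s(x)=\sqrt{q\log x},\qquad \phi(x)=\Gamma(s(x)). \tag{4.1}$$

The sum $\sum4^{-i-j}|g_{ij}|$ is finite almost surely. Let $\Omega$ be the event that it is at most $8$; by Markov's inequality, $\mathbb P(\Omega)\ge3/4$. On $\Omega$, the series (4.1) is a power series in $(1/s,e^{-s})$ that converges and is bounded by $1$ on the polydisc of radius $2$. So $\phi$ is definable, $|\phi|\le1$, and each derivative of $\phi$ is bounded on $[3,\infty)$.

Introduce the definable $C^\infty$ functions

$$\begin{aligned}
T(x)&=\sqrt{1+x^2}-x,\\
S(y)&=y^2e^{-1/(y^2-4)}&&\text{for }|y|>2,&&S=0\text{ otherwise},\\
B(x)&=x^qe^{-1/(x-3)}&&\text{for }x>3,&&B=0\text{ otherwise},\\
H(\xi)&=1-e^{-\xi^2/(1-\xi^2)}&&\text{for }|\xi|<1,&&H=1\text{ otherwise}.
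\end{aligned}$$

The objective is

$$f(x,y)=T(x)+S(y)+3xH(\xi),\qquad \xi=B(x)(y-\phi(x)), \tag{4.2}$$

with $\xi=0$ for $x\le3$. We call $\mathcal C=\{x\ge4,\ |\xi|\le1\}$ the *channel*.

**Lemma 4.1.** *On $\Omega$, the function $f$ is $C^\infty$ and satisfies Assumptions A1–A3. There is $c_0>0$, depending on $f$, such that $\|\nabla f\|\ge c_0$ outside $\mathcal C$ and $\|\nabla f\|\ge c_0x^{-2}$ in $\mathcal C$.*

*Proof.* The function is smooth, definable and positive, and its derivatives grow at most polynomially. This gives A1–A3.

Since $|\phi|\le1$, the two terms of $f_y=S'(y)+3xB(x)H'(\xi)$ never have opposite signs. The complement of $\mathcal C$ is covered by four cases.

- If $|y|\ge3$, then $|f_y|\ge|S'(y)|\ge1$.
- If $x\le3$, then $|f_x|\ge|T'(3)|$.
- If $|\xi|\ge1$, then $f_x=T'+3\ge1$.
- The compact set $[3,4]\times[-3,3]$ contains no critical point. Besides the previous case, $f_x=T'\ne0$ where $\xi=0$, and $f_y\ne0$ where $0<|\xi|<1$.

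In $\mathcal C$ we have $B>1$, so $|y|<2$ and $S=0$. The curves $y=\phi(x)+\xi/B(x)$, with $\xi$ fixed, have uniformly bounded slope, and $f$ has derivative $T'+3H(\xi)$ along them. Hence

$$|T'+3H(\xi)|+|H'(\xi)|\le C\|\nabla f\|.$$

If $H\ge1/2$, the first term is at least $1/2$. On $\{H\le1/2\}$ we have $H\le C'|H'|$, so $|T'|\le C''\|\nabla f\|$. Since $|T'(x)|\ge x^{-2}/4$ for $x\ge4$, the lemma follows. □

### *4.2. The Lower Bound*

The channel has width of order $e^{-s^2}$. The next lemma shows that samples lying sufficiently far behind $s$ leave its position uncertain on a much larger scale.

**Lemma 4.2.** *There is an absolute constant $s_*$ with the following property. Let $s\ge s_*$, and let $s_1,\ldots,s_N\ge1$ be nodes, repetitions allowed, with*

$$s^2-s_l^2\ge200\,l\qquad(1\le l\le N). \tag{4.3}$$

*Then there are finitely supported coefficients with $\sum g_{ij}^2\le1$ for which the function $\Gamma$ in (4.1) vanishes at these nodes, counting multiplicity, and $|\Gamma(s)|\ge e^{-s^2/2}$.*

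*Proof.* Put $D=\lceil s/200\rceil$ and $M=\lceil22s\rceil$. By (4.3), $N\le Ds$. Consider the functions

$$\Psi(\sigma)=\sum_{0\le i<D,\ 0\le j<M}c_{ij}\,\sigma^je^{-i\sigma},\qquad\sum|c_{ij}|\le1,$$

that vanish at the nodes, counting multiplicity. Let $\varepsilon$ be the largest value of $|\Psi(s)|$ among them. By finite-dimensional duality, there is a functional $\mathcal L$ with

$$|\mathcal L(\sigma^je^{-i\sigma})|\le\varepsilon\qquad(i<D,\ j<M),$$

which is evaluation at $s$ minus a linear combination of the Hermite data at the nodes. The entire function $R(\nu)=\mathcal L(e^{-\nu\sigma})$ thus satisfies $|R^{(j)}(i)|\le\varepsilon$ for these $i,j$. Let $J=\max_{|\nu|=D}|R(\nu)|$.

*A lower bound for $J$.* For $j\le N$, Cauchy's inequality gives $|\mathcal L(\sigma^j)|=|R^{(j)}(0)|\le j!D^{-j}J\le s^jJ$. Hence every monic polynomial $Q$ of degree $j\le N$ with all roots in $[0,s]$ satisfies

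$$|\mathcal L(Q)|\le(2s)^jJ. \tag{4.4}$$

For $Q=\prod_l(\sigma-s_l)$ we have $\mathcal L(Q)=Q(s)$. With (4.3), this yields

$$J\ge\prod_{l=1}^N\frac{s-s_l}{2s}\ge\prod_{l=1}^N\frac{s^2-s_l^2}{4s^2}\ge\frac{N!}{(s^2/50)^N}\ge e^{-s^2/50}. \tag{4.5}$$

*Growth of $R$.* The value $\mathcal L(e^{-\nu\sigma})$ is unchanged if $e^{-\nu\sigma}$ is replaced by its Hermite interpolant at $s,s_1,\ldots,s_N$. In the Newton form of this interpolant, the divided difference of order $j$ has modulus at most $|\nu|^je^{|\nu|s}/j!$. By (4.4),

$$|R(\nu)|\le e^{3|\nu|s}J. \tag{4.6}$$

*An upper bound for $J$.* Let $\omega(\nu)=\prod_{i=0}^{D-1}(\nu-i)^M$, and let $R_i$ be the Taylor polynomial of $R$ at $i$ of degree $M-1$. For $|\nu|=D$, the residue theorem gives

$$R(\nu)=\frac1{2\pi\mathrm i}\oint_{|w|=7D}\frac{\omega(\nu)R(w)\,dw}{\omega(w)(w-\nu)}-\sum_{i=0}^{D-1}\frac1{2\pi\mathrm i}\oint_{|w-i|=1/2}\frac{\omega(\nu)R_i(w)\,dw}{\omega(w)(w-\nu)}.$$

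By (4.6), the first term has modulus at most $\frac76\,3^{-DM}e^{21Ds}J\le J/2$. On the small circle about $i$ we have $|R_i|\le2\varepsilon$, $|w-\nu|\ge1/2$, and

$$\prod_{i'=0}^{D-1}|w-i'|\ge2^{-D}\,i!\,(D-1-i)!\ge8^{-D}D!\ge\Big(\frac{D}{8e}\Big)^D.$$

So $|\omega(\nu)/\omega(w)|\le(16e)^{DM}\le e^{4DM}$ there. It follows that $J\le J/2+2De^{4DM}\varepsilon$. Since $4DM=0.44s^2+O(s)$, (4.5) gives

$$\varepsilon\ge\exp\big(-0.46s^2-O(s)\big).$$

For an extremal $\Psi$, the function $8^{-D-M}\sigma^{-M}\Psi(\sigma)$ has the form (4.1) with $\sum|g_{ij}|\le1$, and it vanishes at the nodes as required. Its modulus at $s$ is at least $\exp(-0.46s^2-O(s\log s))$, which exceeds $e^{-s^2/2}$ for large $s$. □

This leads to the second main result.

**Theorem 4.3.** *Let $p\ge1$ and $\rho\in(0,1)$. There is a probability distribution on $C^\infty$ functions $f:\mathbb R^2\to\mathbb R$, all satisfying Assumptions A1–A3 and none attaining its infimum, such that every algorithm of order $p$ satisfies*

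$$\inf_{k\ge1}\ \rho^{-k}\|\nabla f(z_k)\|>0\quad\text{almost surely}. \tag{4.7}$$

*Proof.* Choose $q$ with $e^{-400(p+1)/q}\ge\rho$. The distribution is that of (4.2), conditioned on $\Omega$. By Lemma 4.1 these functions satisfy A1–A3 and have no critical point. We first work with the unconditioned Gaussian law, and we fix the seed of the algorithm.

Let $U\ge\max\{s_*^2,q\log4\}$ and $U_k=U+200(p+1)k$. Call the $k$th query $(x_k,y_k)$ *far* if $x_k>3$ and $s(x_k)^2\ge U_k$, and *near* otherwise. A far query has $x_k\ge4$.

Define a modified run as follows. A far query is answered with the derivatives of $T(x)+S(y)+3x$. A near query is answered truthfully. If a near query has $x_k>3$, we also record $\Gamma,\Gamma',\ldots,\Gamma^{(p)}$ at $s(x_k)$; these numbers determine the answer. Each query of the modified run is then a function of the numbers recorded before it.

The recorded numbers are linear functionals of $(g_{ij})$ with square-summable coefficient vectors, each chosen on the basis of the earlier ones. Condition on them one after another. The conditional law stays Gaussian, and its covariance is the orthogonal projection onto the complement of those vectors.

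Suppose that the $k$th query is far, and put $s=s(x_k)$. List the earlier recorded nodes from the latest to the earliest, each $p+1$ times. A node coming from query $k'$ has position $l\le(p+1)(k-k')$, and

$$s^2-s_l^2\ge U_k-U_{k'}\ge200\,l.$$

Lemma 4.2 gives a coefficient vector of norm at most one that is annihilated by all recorded functionals and has $|\Gamma(s)|\ge e^{-s^2/2}$. So the conditional standard deviation of $\phi(x_k)$ is at least $e^{-s^2/2}$. On the other hand, the query lies in $\mathcal C$ only if

$$|y_k-\phi(x_k)|\le1/B(x_k)\le e^{1-s^2}.$$

This has conditional probability at most $e^{1-s^2/2}\le e^{1-U_k/2}$.

Thus, with probability at least $1-\sum_ke^{1-U_k/2}\ge1-e^{-U/2}$, no far query of the modified run lies in $\mathcal C$. On this event all its answers are true, so it coincides with the actual run. Every query in $\mathcal C$ is then near, and so

$$x_k^{-2}=e^{-2s(x_k)^2/q}\ge e^{-2U_k/q}\ge e^{-2U/q}\rho^k.$$

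If $\Omega$ also occurs, Lemma 4.1 gives $\|\nabla f(z_k)\|\ge c_0e^{-2U/q}\rho^k$ for all $k$. Letting $U\to\infty$ and integrating over the seed proves (4.7) almost surely on $\Omega$. □

*Remark 4.4.* Since $\rho$ is arbitrary, Theorem 4.3 also applies to methods that spend any fixed number of evaluations per iteration, including evaluations for line searches and second-order corrections. On the class A1–A3, no such method can guarantee a decrease $V_{k+1}\le\beta V_k$ of the KKT residual with $\beta<1$ chosen in advance. By Theorem 3.6, from a feasible start a geometric bound with a ratio adapted to the problem can always be met.
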